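\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\let\VEC\mathbf
\newcommand{\ind}{\mathds{1}}
\newcommand{\expec}{\mathbb{E}}

\begin{document}

\title{Trading Storage for Forecasts in Duration-differentiated Energy Services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loads that need a fixed power for a given number of slots can be scheduled optimally with no forecast of renewable supply. So can a battery that serves a fixed load. We show that the two together cannot, and we determine how much storage makes up for the missing forecast. An operator who sees $w$ slots ahead must use no more reserve energy, on any supply, than a clairvoyant who owns a battery of capacity $B$. Batteries are lossless, have no power limit and start full. If the loads have $m$ distinct durations, with total powers $L_1,\ldots,L_m$ in order of decreasing duration, an explicit policy succeeds with capacity $B+\max_{i\le j}\sum_{k=i+1}^{j}(B-wL_k)$. This threshold is exact when the durations and the operating period are stretched together, provided no load needs every slot: any smaller capacity can leave a fixed fraction of demand uncovered. For an arbitrary population and period, with $B$ between one slot of peak demand and the total demand, we characterize the least capacity up to absolute constant factors in capacity and look-ahead. For uniformly distributed durations with total power $L$ over $T$ slots, it is then of order $B+\min\{B^{2/3}(LT)^{1/3},\,B^2T/(Lw^2)\}$. The guarantees carry over to welfare in a forward market, for any utilities and any supply distribution.
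\end{abstract}

\section{Introduction}\label{sec-intro}

A supplier of renewable power can reduce its use of reserve generation by enrolling flexible loads, by installing storage, or by improving its forecasts. To choose among these investments it needs to know the rate at which one replaces another.

Nayyar, Negrete-Pincetic, Poolla and Varaiya \cite{cont,finite} gave a sharp answer for \emph{duration-differentiated} (DD) loads without storage. A DD load needs a fixed power in any $h$ of $T$ slots. Adequacy of the supply is a majorization condition, and the Longest Leftover Duration First (LLDF) rule serves every load whenever this is possible in hindsight. Once the contracts are signed, a forecast saves no reserve energy. The same is true of an ideal battery serving an inflexible load, for which greedy operation is optimal \cite{su}. It is observed in \cite{cont} that DD prices create an incentive to install storage, but the combined system is not analyzed there.

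In the combined system forecasts matter. Long loads want the battery kept full against a drought, while short loads want it emptied to make room for a surge. We measure this conflict in units of storage. A clairvoyant knows the whole supply and has a battery of capacity $B$. We ask for the least capacity $K^*$ with which an operator who sees $w$ slots ahead never needs more reserve energy than the clairvoyant. Both batteries are lossless, have no power limit and start full.

Our first result is an exact exchange rate. Let the loads have $m$ distinct durations, with total powers $L_1,\ldots,L_m$ from the longest to the shortest. Then the capacity
\begin{equation}\label{eq:headline}
B+\max_{1\le i\le j\le m}\ \sum_{k=i+1}^{j}\,(B-wL_k)
\end{equation}
is always enough. If no load needs every slot, and the durations and the period are stretched by a large common factor, nothing smaller is (Theorem~\ref{thm:exact}). Thus each further duration costs one battery, less the energy that its loads can draw during the look-ahead window. With no look-ahead the threshold is $mB$.

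Our second result treats a fixed period, in which $m$ may be as large as $T$. Suppose $B$ lies between one slot of peak demand and the total demand. For every population, $K^*$ is given by a problem of polygonal approximation of the demand curve, up to absolute constant factors in capacity and look-ahead (Theorem~\ref{thm:general}). For uniformly distributed durations and fixed $B$ and total power, the capacity needed without look-ahead grows as $T^{1/3}$. A look-ahead of order $T^{1/3}$ or less saves only a constant factor. One of order $T^{1/2}$ is necessary and sufficient to bring the capacity down to order $B$.

The closest earlier work is that of Li, Shetty, Poolla and Varaiya \cite{poc}. They define the price of causality as the relative cost of the resources a causal operator needs, bound it by linear programming, and evaluate it in special cases. They do not treat look-ahead. Causal scheduling is known to be lossy for loads or stores with different availability windows \cite{madjidian,angeli}; here all loads share one window. Forecast horizons for storage are studied in \cite{cruise,prat}. Those horizons depend on the realized input and need not exist, whereas ours hold for every supply. Online storage algorithms with and without look-ahead are compared with a clairvoyant of equal capacity in \cite{chau}, and the same comparison is made for Brownian input in \cite{lifshits}. We know of no earlier matching bounds on the capacity needed to equal the clairvoyant with DD loads.

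We borrow several ideas. That one offline buffer schedule is best in the majorization order goes back to video smoothing \cite{salehi}. Using the state of charge as a price is familiar from Lyapunov control \cite{urgaonkar}. Giving the online algorithm more hardware than its benchmark is the method of \cite{sleator}.

In \S\ref{sec-model} we set up the model and give the policy. In \S\ref{sec-tradeoff} we prove the two main theorems. We apply them to a forward market in \S\ref{sec-market} and to two populations in \S\ref{sec-cases}, and we conclude in \S\ref{sec-concl}. The Appendix constructs the supply behind the lower bounds.

\subsection*{Notation}
Vectors are in bold type. A slot has unit length, so power and energy per slot are identified. We write $z^+=\max\{z,0\}$ and $[z]_0^K=\min\{z^+,K\}$. The relation $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

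\section{Adequacy Conditions with Storage}\label{sec-model}

\textbf{Consumers} As in \cite{cont}, consumer $x\in[0,1]$ needs power $\ell(x)$ in any $h(x)$ of the slots $1,\ldots,T$. The demand profile $\VEC d$ has entries $d_t=\int_0^1\ell(x)\ind_{\{h(x)\ge t\}}dx$. The total power is $L=d_1>0$ and the total energy is $E=\sum_t d_t$. If there are $m$ distinct durations, the distinct positive entries of $\VEC d$ are the partial sums $L_1+\cdots+L_j$, $j=1,\ldots,m$. Call this set $S_{\VEC d}$.

\textbf{Supply} The supply, in chronological order, is any $\VEC q\in\mathbb R_+^T$.

\textbf{Storage} A \emph{plan of capacity $K$} is a sequence of charges $b_t\in[0,K]$ with $b_0=K$ and
\[
y_t=q_t+b_{t-1}-b_t\ \ge 0 .
\]
The output $y_t$ is offered to the loads. Whatever they do not use is discarded.

\textbf{Information} Let $w\ge0$ be an integer. A \emph{policy with look-ahead $w$} assigns a plan to each supply in such a way that $b_t$ depends only on the $q_r$ with $r\le t+w$. The policy may depend on $\VEC d$. The case $w=0$ is the causal setting of \cite{cont}.

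\subsection{Shortfall}
Define the \emph{deficit curve} and the \emph{shortfall} of $\VEC y\in\mathbb R_+^T$ by
\[
F_{\VEC y}(s)=\sum_{t=1}^T(s-y_t)^+,\qquad
Z(\VEC y)=\max_{0\le s\le L}\big(F_{\VEC y}(s)-F_{\VEC d}(s)\big)\ \ge0 .
\]
Let $Y_k$ and $D_k$ be the sums of the $k$ smallest entries of $\VEC y$ and $\VEC d$. By \cite[Theorems 2 and 3]{cont}, the loads can be served from $\VEC y$ if and only if $Y_k\ge D_k$ for all $k$, and in that case LLDF serves them causally. The next lemma is \cite[Theorem 3]{finite} for real-valued profiles. We include a short proof.

\begin{lemma}\label{lem:short}
$Z(\VEC y)=\max_{0\le k\le T}(D_k-Y_k)$. This is the least energy that must be added to $\VEC y$ to serve all loads, and it can be added causally.
\end{lemma}
\begin{proof}
We have $F_{\VEC y}(s)=\max_k(ks-Y_k)$ and $Y_k=\max_{s\ge0}(ks-F_{\VEC y}(s))$, and likewise for $\VEC d$. Since $F_{\VEC y}-F_{\VEC d}$ is non-increasing beyond $L$, the formula follows. Adding one unit of energy lowers $F_{\VEC y}$ by at most one, so at least $Z(\VEC y)$ is needed.

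Now raise $y_t$ to
\[
\tilde y_t=\max\Big\{y_t,\ \max_{0\le s\le L}\big(s-\sigma_{t-1}(s)\big)\Big\},\qquad
\sigma_t(s)=F_{\VEC d}(s)-\sum_{r\le t}(s-\tilde y_r)^+ .
\]
By induction $\sigma_t\ge0$ on $[0,L]$, so $Z(\tilde{\VEC y})=0$. If $\tilde y_t>y_t$, a maximizer $s^{(t)}$ satisfies $s^{(t)}\ge\tilde y_t$ and $\sigma_t(s^{(t)})=0$. Hence $\tilde y_r\ge s^{(t)}$ for all $r>t$. Let $t$ be the last slot with an addition and put $s=s^{(t)}$. Then $\tilde y_r\le s$ in every slot $r$ with an addition. So the total added is $\sum_{r\le t}[(s-y_r)^+-(s-\tilde y_r)^+]\le F_{\VEC y}(s)-F_{\VEC d}(s)\le Z(\VEC y)$.
\end{proof}

\begin{definition}
Fix $B>0$. Let $Z_B(\VEC q)$ be the least shortfall over all plans of capacity $B$. The supply is \emph{$B$-adequate} if $Z_B(\VEC q)=0$. Let $K^*(\VEC d,B,w)$ be the infimum of the $K$ for which some policy of capacity $K$ and look-ahead $w$ achieves $Z(\VEC y)\le Z_B(\VEC q)$ for every $\VEC q$.
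\end{definition}

\begin{remark}
Take two unit classes of durations $4$ and $2$, so that $\VEC d=(2,2,1,1)$, and let $B=1$. The supplies $(1,0,2,2)$ and $(1,3,0,1)$ are both $B$-adequate. The first requires $b_1=1$ and the second requires $b_1=0$. No causal policy of capacity $B$ serves both.
\end{remark}

\subsection{Allocation}
For a finite set of positive \emph{levels} $S=\{s_1<\cdots<s_m\}$ define
\begin{equation}\label{eq:kappa}
\kappa_w(S)=\max_{1\le i\le j\le m}\big[(j-i+1)B-w(s_j-s_i)\big].
\end{equation}
For $S=S_{\VEC d}$ this is \eqref{eq:headline}. Put $K=\kappa_w(S)$ and $\gamma_j=\max_{i\le j}[(j-i)B-w(s_j-s_i)]$. Then
\begin{equation}\label{eq:gamma}
0\le\gamma_j\le K-B,\qquad \gamma_{j+1}\ge\gamma_j+B-w(s_{j+1}-s_j).
\end{equation}
Level $s_j$ is given the band $[\gamma_j,\gamma_j+B]$ of the battery. For $w=0$ the bands are stacked end to end. Look-ahead lets them overlap.

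Set $q_t=s_m$ for $t>T$. In slot $t$ the policy does the following.
\begin{enumerate}
\item For each $j$, simulate up to slot $t+w$ a battery of capacity $B$ that greedily serves the constant load $s_j$. Its charge and its deficit are
\[
g^j_0=B,\qquad g^j_r=[g^j_{r-1}+q_r-s_j]_0^B,\qquad u^j_r=(s_j-q_r-g^j_{r-1})^+ .
\]
\item Place the last simulated charge in band $j$ and carry it back to the present:
\[
\theta^j_{t,t+w}=\gamma_j+g^j_{t+w},\qquad
\theta^j_{t,r-1}=[\theta^j_{t,r}+s_j-q_r]_0^K,\quad r=t+w,\ldots,t+1 .
\]
\item Choose
\begin{equation}\label{eq:policy}
b_t=\max_{j}\ \min\big\{\theta^j_{t,t},\ [b_{t-1}+q_t-s_j]_0^K\big\}.
\end{equation}
\end{enumerate}
Clearly $0\le b_t\le\min\{K,\,b_{t-1}+q_t\}$, so this is a policy of capacity $K$ and look-ahead $w$.

\begin{theorem}\label{thm:protect}
Let $\VEC y$ be the output of this policy, and let $\VEC y^*$ be the output of any plan of capacity $B$ for the same supply. Then
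\[
F_{\VEC y}(s_j)\ \le\ \sum_{t=1}^Tu^j_t\ \le\ F_{\VEC y^*}(s_j),\qquad j=1,\ldots,m .
\]
\end{theorem}
\begin{proof}
We drop the index $j$ when only one level is involved.

\textit{Step 1: the second inequality.} Let $b^*_t\in[0,B]$ be the charges of the given plan. Checking the cases in which $g_{t-1}+q_t-s$ lies below, in or above $[0,B]$ gives
\[
u_t+(b^*_t-g_t)^+=(b^*_t-g_{t-1}-q_t+s)^+\le(b^*_{t-1}-g_{t-1})^++(s-y^*_t)^+ .
\]
Sum over $t$ and use $b_0^*=g_0$.

\textit{Step 2: the targets are ordered.} Let $\delta=s_{j+1}-s_j$. We claim that
\[
\theta^{j+1}_{t,r}-\theta^j_{t,r}\ge-(r-t)\delta,\qquad t\le r\le t+w .
\]
For $r=t+w$ this follows from \eqref{eq:gamma}. A backward step adds $\delta$ to the difference and then applies $[\cdot]_0^K$. That map is non-decreasing and $1$-Lipschitz, so it preserves a non-positive lower bound on the difference. The claim follows.

So $\theta^j_{t,t}$ is non-decreasing in $j$, while $[b_{t-1}+q_t-s_j]_0^K$ is non-increasing. For every $j$, the charge $b_t$ lies between these two numbers. Indeed it is at least their minimum. The terms of \eqref{eq:policy} with index at most $j$ are bounded by the first number, and the other terms by the second.

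\textit{Step 3: one decision is optimal for every level.} Fix a level and define, for $b\in[0,K]$,
\[
V_t(b)=\min\Big\{\sum_{r=t+1}^{t+w}(s-q_r-\beta_{r-1}+\beta_r)^++(\gamma+g_{t+w}-\beta_{t+w})^+\Big\},
\]
where $\beta_t=b$ and the minimum is over $\beta_{t+1},\ldots,\beta_{t+w}\in[0,K]$. For $\theta\in[0,K]$ and real $v$,
\begin{equation}\label{eq:onestep}
\min_{0\le\beta\le K}\big[(\beta-v)^++(\theta-\beta)^+\big]=(\theta-v)^+,
\end{equation}
and every $\beta$ between $\theta$ and $[v]_0^K$ is a minimizer. Also $(z-b)^+=(z-K)^++([z]_0^K-b)^+$ for $b\in[0,K]$. Eliminating $\beta_{t+w},\ldots,\beta_{t+1}$ in turn shows that $V_t(b)$ equals $(\theta_{t,t}-b)^+$ plus a constant. By Step 2 and \eqref{eq:onestep}, the charge $b_t$ minimizes $(s-q_t-b_{t-1}+b)^++V_t(b)$ over $b\in[0,K]$.

\textit{Step 4: telescoping.} By Step 3, $(s-y_t)^++V_t(b_t)$ is a minimum over all of $\beta_t,\ldots,\beta_{t+w}$, starting from $\beta_{t-1}=b_{t-1}$. Let $r=t+w$ and eliminate $\beta_r$ by \eqref{eq:onestep}. Since $g_r\le g_{r-1}+q_r-s+u_r$, the last two terms become
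\[
(\gamma+g_r+s-q_r-\beta_{r-1})^+\le u_r+(\gamma+g_{r-1}-\beta_{r-1})^+ .
\]
Hence $(s-y_t)^++V_t(b_t)\le u_{t+w}+V_{t-1}(b_{t-1})$. Applying the same elimination $w$ times, and using $\gamma+g_0\le K$, gives $V_0(K)\le u_1+\cdots+u_w$. Sum over $t=1,\ldots,T$. As $V_T\ge0$ and $u_r=0$ for $r>T$, the first inequality follows.
\end{proof}

Call a finite set $S\subset(0,L]$ that contains $L$ a \emph{grid}. Let $\bar F$ be the piecewise linear interpolant of $F_{\VEC d}$ at the points of $\{0\}\cup S$, and define the \emph{chord error}
\[
e(S)=\max_{0\le s\le L}\big(\bar F(s)-F_{\VEC d}(s)\big).
\]
The curve $F_{\VEC d}$ bends only at entries of $\VEC d$, so $e(S_{\VEC d})=0$.

\begin{corollary}\label{cor:upper}
For every grid $S$, $\ K^*(\VEC d,B,w)\le\kappa_w(S)+e(S)$.
\end{corollary}
\begin{proof}
Run the policy on a compartment of size $\kappa_w(S)$. By Theorem~\ref{thm:protect}, $F_{\VEC y}\le F_{\VEC d}+Z_B(\VEC q)$ on $\{0\}\cup S$. Since $F_{\VEC y}$ is convex, $Z(\VEC y)\le Z_B(\VEC q)+e(S)$. Let a second full compartment, of size $e(S)$, provide the causal additions of Lemma~\ref{lem:short} until it is empty. The remaining additions total at most $Z_B(\VEC q)$.
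\end{proof}

\begin{corollary}
With $S=S_{\VEC d}$, the supply is $B$-adequate if and only if $\sum_{t\le T}u^j_t\le F_{\VEC d}(s_j)$ for all $j$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:protect} with $w$ so large that $\kappa_w(S)=B$.
\end{proof}

\section{Storage vs Forecasts}\label{sec-tradeoff}

\subsection{A lower bound}
Both converses rest on one construction. Choose $n\ge1$ distinct \emph{test levels} in $(0,L]$. They cut $[0,\infty)$ into $n+1$ closed intervals, which we call \emph{cells}. A \emph{test profile} is a vector $\VEC z\in\mathbb R_+^T$ with $F_{\VEC z}\le F_{\VEC d}$, and with equality at the test levels. A \emph{block} in a cell is a collection of disjoint pairs $(z^-,z^+)$ of entries of $\VEC z$, all lying in that cell, with $z^-\le z^+$ and $\sum(z^+-z^-)\ge B$.

\begin{lemma}\label{lem:walk}
Suppose a test profile has $N\ge1$ blocks in each cell, no entry is used twice, and all entries used lie in an interval of length $W$. Then for every integer $R\ge1$ there is a distribution on $B$-adequate supplies under which every policy of capacity $K$ and look-ahead $w$ satisfies
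\begin{equation}\label{eq:walk}
2n\,\expec Z(\VEC y)\ \ge\ B\Big(nR-1-\frac{2n(R+2n)^2}{N}\Big)-(K+wW)(R+6n).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

The supply in this lemma moves among the cells as a random walk. The clairvoyant gains from its battery at each of the $n$ levels, because it knows the next move. The operator gains on average only at the reflecting ends of the walk. Its look-ahead is worth at most $wW$ units of capacity.

\subsection{A fixed set of durations}
For an integer $\lambda\ge1$, let $\VEC d^{(\lambda)}$ be the profile obtained by multiplying $T$ and every duration by $\lambda$. It repeats each entry of $\VEC d$ exactly $\lambda$ times, and its total energy is $\lambda E$.

\begin{theorem}\label{thm:exact}
Let $\kappa=\kappa_w(S_{\VEC d})$ be the capacity \eqref{eq:headline}.
\begin{enumerate}
\item[(a)] $K^*(\VEC d^{(\lambda)},B,w)\le\kappa$ for every $\lambda\ge1$.
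\item[(b)] Suppose $d_T=0$ and $K<\kappa$. There is $c>0$ such that, for all large $\lambda$, some distribution on supplies that are $B$-adequate for $\VEC d^{(\lambda)}$ gives $\expec Z(\VEC y)\ge c\lambda$ for every policy of capacity $K$ and look-ahead $w$.
\end{enumerate}
In particular, if $d_T=0$ then $K^*(\VEC d^{(\lambda)},B,w)\to\kappa$ as $\lambda\to\infty$.
\end{theorem}
\begin{proof}
Part (a) is Corollary~\ref{cor:upper} with $S=S_{\VEC d}$.

For (b), put $s_0=0$ and choose $i\le j$ with $K+w(s_j-s_i)<nB$, where $n=j-i+1$. The test levels are $s_i,\ldots,s_j$. Let $\epsilon=(s_i-s_{i-1})/k$ and $W=s_j-s_i+2\epsilon$, with the integer $k$ so large that
\[
\delta:=nB-K-wW>0 .
\]
Since $d_T=0$, the profile $\VEC d^{(\lambda)}$ has at least $\lambda$ copies of each of $s_{i-1},\ldots,s_j$. Assign $\lfloor\lambda/2\rfloor$ copies of each test level to each of its two adjacent cells, and form pairs as follows.
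\begin{itemize}
\item In a cell between two test levels, pair copies of one endpoint with copies of the other.
\item In the top cell, pair the copies of $s_j$ with each other, and raise one member of each pair to $s_j+\epsilon$.
\item In the bottom cell, repeatedly replace one copy of $s_{i-1}$ and $k-1$ copies of $s_i$ by $k$ copies of their mean $s_i-\epsilon$. Pair these with $k$ further copies of $s_i$.
\end{itemize}
These changes do not raise the deficit curve, and they leave it unchanged at the test levels. So the result is a test profile. Each cell has a number of pairs that grows linearly in $\lambda$, all with the same positive difference. We may therefore take $N\ge c'\lambda$ for some $c'>0$ and all large $\lambda$.

Let $R=\lfloor\delta N/(16nB)\rfloor$. For large $\lambda$ we have $R\ge2n$, so $2nB(R+2n)^2/N\le\delta R/2$. Then \eqref{eq:walk} gives $2n\,\expec Z(\VEC y)\ge\delta R/2-B-6n^2B$, which grows linearly in $\lambda$.
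\end{proof}

\begin{remark}
The energy initially stored in the larger battery is not what drives these results. Suppose the operator starts with the clairvoyant's charge $B$. It can compute $b_t$ as before and hold the charge $b_t-\min\{K-B,b_0,\ldots,b_t\}$. This withholds at most $K-B$ in total. So $\kappa$ still separates a bounded excess shortfall from one that is linear in $\lambda$.

Alternatively, the operator can add an empty compartment of size $K-B$ that only collects discarded output. On a $B$-adequate supply, either this compartment fills, or nothing is lost and the final stored energy is $K+\sum_tq_t-E\ge K-B$. In both cases the net energy drawn from storage is at most $B$, and the capacity is less than doubled.
\end{remark}

\subsection{Arbitrary populations}
In a fixed period there may be too few slots for the supply to cross every level many times. It then pays to protect fewer levels and accept a chord error. Define
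\[
\Phi(w)=\inf_{S\ \mathrm{a\ grid}}\big[\kappa_w(S)+e(S)\big].
\]

\begin{theorem}\label{thm:general}
For every demand profile with $L\le B\le E$ and every $w\ge0$,
\[
\frac{\Phi(20w)}{1200}\ \le\ K^*(\VEC d,B,w)\ \le\ \Phi(w).
\]
The lower bound holds even if the operator only has to serve the loads on $B$-adequate supplies.
\end{theorem}

We use the following elementary fact. On an interval $[a,b]$, the gap between the chord of $F_{\VEC d}$ and $F_{\VEC d}$ is a sum of tent functions, one for each entry $d_t\in(a,b)$. The tent vanishes at $a$ and $b$, and its peak, at $d_t$, has height
\begin{equation}\label{eq:tent}
\frac{(d_t-a)(b-d_t)}{b-a}\ \le\ \min\Big\{d_t-a,\ b-d_t,\ \frac{b-a}{4}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The upper bound is Corollary~\ref{cor:upper}. Suppose a policy of capacity $K$ and look-ahead $w$ has zero shortfall on every $B$-adequate supply. The supply $(1-B/E)\VEC d$ is $B$-adequate and has energy $E-B$, so $K\ge B$. Put
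\[
n=\lceil8K/B\rceil,\qquad N=64n,\qquad \eta=2NB .
\]
Then $8\le n\le9K/B$.

\textit{Step 1: a grid.} Let $s_0=0$, and let $s_{l+1}$ be the largest $s\le L$ for which the chord error on $[s_l,s]$ is at most $\eta$. This error is continuous in $s$ and is at most $T(s-s_l)$. So the process ends at some $s_m=L$ and gives a grid $S$ with $e(S)\le\eta$. Every interval $[s_l,s_{l+1}]$ but the last has error exactly $\eta$. Call these intervals \emph{full}.

\textit{Step 2: two adjacent full intervals contain $N$ blocks.} Take the entries of $\VEC d$ in the interiors of the two intervals, and let $\bar d$ be their median. At least one of the interiors does not contain $\bar d$. By \eqref{eq:tent} applied to that interval, $\sum|d_t-\bar d|\ge\eta$. Pair the smallest entry with the largest, the second smallest with the second largest, and so on. The differences add up to $\sum|d_t-\bar d|$, and each is at most $L\le B$. Grouping the pairs greedily gives blocks whose total difference lies in $[B,2B)$, with less than $B$ left over. There are at least $N$ of them.

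\textit{Step 3: long runs are wide.} Consider $2n+2$ consecutive full intervals, of total length $W$. Merge them two by two, and use the $n$ boundaries between merged intervals as test levels. By Step 2, Lemma~\ref{lem:walk} applies with $\VEC z=\VEC d$. Taking $R=6n$ gives
\[
0\ \ge\ B(4n^2-1)-12n(K+wW).
\]
So $K+wW\ge nB/4$, and hence $wW\ge nB/8$. In particular no such run exists when $w=0$.

\textit{Step 4: conclusion.} Let $1\le i\le j\le m$, and let $r$ be the largest number of disjoint runs of $2n+2$ full intervals between $s_i$ and $s_j$. Then $j-i+1\le(r+1)(2n+2)+1$. By Step 3,
\[
20w(s_j-s_i)\ \ge\ \tfrac52\,rnB\ \ge\ r(2n+2)B .
\]
Therefore $\kappa_{20w}(S)\le(2n+3)B$, and $\Phi(20w)\le(130n+3)B\le1200K$.
\end{proof}

\begin{corollary}\label{cor:universal}
For every demand profile, every $B>0$ and every integer $k\ge1$,
\[
K^*\le2kB+\frac{LT}{4k^2},\qquad\text{and, if }w\ge1,\qquad K^*\le(k+2)B+\frac{BT}{4kw}.
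\]
Hence $K^*\le5B^{2/3}(LT)^{1/3}$ if $B\le LT$, and $K^*\le5B\sqrt{T/w}$ if $1\le w\le T$.
\end{corollary}
\begin{proof}
Put in the grid the positive values among $d_{\lceil iT/k\rceil}$, $i=1,\ldots,k$. Then the interior of each grid interval holds at most $T/k$ entries. For the first bound add the multiples of $L/k$, so that $\kappa_w(S)\le2kB$. For the second add instead $L$ and the multiples of $B/w$ below it. An interval of length $\delta$ then contains at most $w\delta/B+k+2$ grid points, so $\kappa_w(S)\le(k+2)B$. In both cases bound $e(S)$ by \eqref{eq:tent} and apply Corollary~\ref{cor:upper}. Finally take $k=\lceil(LT/B)^{1/3}\rceil$ and $k=\lceil\sqrt{T/w}\,\rceil$ respectively.
\end{proof}

\section{Market Implementation}\label{sec-market}

The forward market of \cite{cont} assumes a known supply. Suppose instead that the contracts $x\mapsto(\ell(x),h(x))$ are signed at time $0$, that $\VEC q$ is random, and that any shortfall is bought from the grid at price $C>0$. With bounded measurable utilities $U$, the welfare is
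\[
\int_0^1U(x,\ell(x),h(x))\,dx-C\,\expec Z(\VEC y).
\]
The benchmark supplier has capacity $B$ and learns all of $\VEC q$ just after the contracts are signed. It pays $C\,\expec Z_B(\VEC q)$.

\begin{corollary}\label{cor:market}
(a) Suppose that either the market offers $m$ durations and $K\ge mB$, or the total power sold is at most $\bar L$, with $B\le\bar LT$ and $K\ge5B^{2/3}(\bar LT)^{1/3}$. Then, for any utilities and any supply distribution, a causal supplier with capacity $K$ attains at least the benchmark welfare from every set of contracts.

(b) In the setting of Theorem~\ref{thm:exact}(b), there are utilities and a supply distribution for which the best welfare with capacity $K$ and look-ahead $w$ is below the best benchmark welfare by at least $Cc\lambda$.
\end{corollary}
\begin{proof}
Part (a) follows for each supply separately from Theorem~\ref{thm:exact}(a), or from Corollary~\ref{cor:universal} with $k=\lceil(\bar LT/B)^{1/3}\rceil$.

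For (b), let $(\ell_0(x),h_0(x))$ be a population with bounded $\ell_0$ and profile $\VEC d^{(\lambda)}$. Take the distribution of Theorem~\ref{thm:exact}(b) and
\[
U(x,\ell,h)=C\ell_0(x)h_0(x)\,\ind_{\{\ell\ge\ell_0(x),\ h\ge h_0(x)\}} .
\]
The benchmark attains $C\lambda E$. Consider contracts that leave consumers of total energy $\Delta$ unsatisfied. Their tail sums $D_k$ are at least those of $\VEC d^{(\lambda)}$ less $\Delta$. By Lemma~\ref{lem:short} their expected shortfall is at least $c\lambda-\Delta$. So the welfare is at most $C(\lambda E-\Delta)-C(c\lambda-\Delta)$.
\end{proof}

\begin{remark}
With a perfect forecast, one battery serves all duration classes at once. With none, and over long periods, the classes compete for it and their worst-case requirements add. The number of durations on the menu therefore has a physical cost, which does not appear when the supply is known.
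\end{remark}

\section{Illustrative Cases}\label{sec-cases}

\subsection{Classes of equal power}
If $L_k=L/m$ for all $k$, the threshold \eqref{eq:headline} is
\[
B+(m-1)\,(B-wL/m)^+ .
\]
It falls linearly from $mB$ to $B$ as the look-ahead grows to $mB/L$ slots. For example, take ten classes of $1$ MW, hourly slots and $B=4$ MWh. The thresholds for $0$, $2$ and $4$ hours of look-ahead are $40$, $22$ and $4$ MWh.

\subsection{Uniformly distributed durations}
Let each duration $1,\ldots,T$ carry power $L/T$, so that $d_t=L(T+1-t)/T$.

\begin{corollary}\label{cor:uniform}
For this population, if $L\le B\le E$, then
\[
K^*(\VEC d,B,w)\ \asymp\ B+\min\Big\{B^{2/3}(LT)^{1/3},\ \frac{B^2T}{Lw^2}\Big\},
\]
where the last term is infinite for $w=0$.
\end{corollary}
\begin{proof}
The first upper bound is in Corollary~\ref{cor:universal}. For $w\ge1$, let $S$ consist of $L$ and the multiples of $B/w$ below it. Then $\kappa_w(S)\le2B$, and $e(S)\le B^2T/(4Lw^2)+B/4$ by \eqref{eq:tent}.

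For the lower bound take any grid $S$ and put $X=\kappa_{20w}(S)+e(S)$, so that $X\ge B\ge L$. An interval of length $\delta\ge4L/T$ has at least $T\delta/(4L)$ entries in its middle half. Each contributes at least $\delta/8$ to the chord error at the midpoint. Hence every grid interval has length at most $\delta_0=\sqrt{32XL/T}$. So $|S|\ge L/\delta_0$, and \eqref{eq:kappa} gives $X\ge L(B/\delta_0-20w)$.

If $B/\delta_0\ge40w$, then $X\ge LB/(2\delta_0)$, that is, $X^3\ge B^2LT/128$. Otherwise $\delta_0>B/(40w)$, that is, $X>B^2T/(51200\,Lw^2)$. Now apply Theorem~\ref{thm:general}.
\end{proof}

Let $\tau=B/L$ be the number of slots for which the benchmark battery can carry the whole population. Corollary~\ref{cor:uniform} has three regimes.
\begin{center}
\begin{tabular}{c|c}
Look-ahead & Order of $K^*/B$\\\hline
$w\le\tau^{2/3}T^{1/3}$ & $(T/\tau)^{1/3}$\\
$\tau^{2/3}T^{1/3}\le w\le\sqrt{\tau T}$ & $\tau T/w^2$\\
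$w\ge\sqrt{\tau T}$ & $1$
\end{tabular}
\end{center}
Thus, in the worst case, looking ahead by one storage duration saves only a constant factor. The look-ahead that matters is the geometric mean of the storage duration and the operating period.

\section{Conclusions}\label{sec-concl}

DD loads and storage each need no forecast, but their combination does. We found the storage capacity that compensates for a limited forecast. It is exact for a fixed set of flexible classes over long periods. For every population with $L\le B\le E$ it is determined up to constant factors in capacity and look-ahead. One explicit policy gives both upper bounds, and one random walk gives both lower bounds.

The operator's battery is ideal throughout, the look-ahead is free of error, and the lower bounds concern the worst supply distribution. We have not optimized the constants in Theorem~\ref{thm:general}. Conversion losses, power limits, noisy forecasts and network constraints remain to be treated.

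\appendix[Proof of Lemma~\ref{lem:walk}]

Let $a_1,\ldots,a_n$ be the test levels and put $f(y)=\sum_l(a_l-y)^+$. The function $f$ is convex. On the cells, from the top down, it has slopes $0,-1,\ldots,-n$. We say that the cell with slope $-p$ has \emph{price} $p$. Let $[\alpha,\alpha+W]$, with $\alpha\ge0$, contain the entries used in blocks. The bottom cell has a block, so $\alpha\le\min_la_l$.

\textit{Step 1: a random walk of prices.} Let $M=nR$. Let $P_1=0,P_2,\ldots,P_{M+1}$ be the simple random walk on $\{0,\ldots,n\}$ that always steps inward from $0$ and from $n$. Let $v_p$ be the number of $i\le M$ with $P_i=p$.

Consider $\psi(k)=|k-p|+k(n-k)/n$, which takes values in $[0,2n]$. Its expected increment in one step is $-1/n$ from any state other than $p$. From $p$ it is $1-1/n$ if $p$ is interior, and $2-1/n$ if $p$ is an endpoint. So, with $\mu=R+2n$ and from any starting state,
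\begin{equation}\label{eq:visits}
\expec v_p\le\mu,\qquad \expec v_0\le\mu/2 .
\end{equation}
Counting pairs of visits and using the Markov property gives $\expec v_p^2\le2\mu^2$.

Call a visit $i\le M$ \emph{kept} if it is one of the first $N$ visits to its state. Since $(v-N)^+\le v^2/(4N)$, the expected number of visits not kept is at most $(n+1)\mu^2/(2N)\le n\mu^2/N$. Let $\pi_1=0,\pi_2,\ldots,\pi_\nu$ be the prices of the kept visits, and let $\Gamma=\sum_{k<\nu}|\pi_{k+1}-\pi_k|$. Every step of the walk between two kept visits contributes $1$ to $\Gamma$. Hence
\begin{equation}\label{eq:variation}
\expec\Gamma\ge M-1-2n\mu^2/N .
\end{equation}

\textit{Step 2: the supply and the clairvoyant's plan.} Put $c_0=B$. For $1\le k\le\nu$, put $c_k=B$ if $k<\nu$ and $\pi_{k+1}>\pi_k$, and put $c_k=0$ otherwise.

In the first phase, the $k$th kept visit takes the next unused block in the cell of price $\pi_k$. It occupies one slot for each pair of that block. For a pair $(z^-,z^+)$, let $\bar z$ be its midpoint and let $\rho$ be its share of the total difference of the block. In the corresponding slot set
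\[
q_t=\bar z+(B/2-c_{k-1})\rho,\qquad y^*_t=\bar z+(B/2-c_k)\rho,\qquad p_t=\pi_k .
\]
Since $B\rho\le z^+-z^-$, both $q_t$ and $y_t^*$ lie in $[z^-,z^+]$. During the visit the charge $b^*_t$ moves monotonically from $c_{k-1}$ to $c_k$, so it stays in $[0,B]$. The supply during a visit is determined by the walk up to that visit. Only $\VEC y^*$ anticipates the next move. Let $t_1$ be the last slot of this phase, so that $b^*_{t_1}=0$.

In the second phase, take the number $z^-+z^+-y^*_t$ for each pair used, together with all unused entries of $\VEC z$. Present these $T-t_1$ numbers in non-decreasing order as $q_t=y^*_t$. Let $p_t$ be the smallest price of a cell containing $y_t^*$. These prices are non-increasing in $t$.

Up to order, $\VEC y^*$ is obtained from $\VEC z$ by replacing some pairs with pairs that have the same sum and lie in $[z^-,z^+]$. So $F_{\VEC y^*}\le F_{\VEC z}\le F_{\VEC d}$, and the supply is $B$-adequate. Equality holds at each test level, because $(a_l-y)^+$ is affine in $y$ on every cell. Therefore the output $\VEC y$ of any policy satisfies
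\begin{equation}\label{eq:sum}
nZ(\VEC y)\ \ge\ \sum_l\big(F_{\VEC y}(a_l)-F_{\VEC d}(a_l)\big)=\sum_{t=1}^T\big(f(y_t)-f(y^*_t)\big).
\end{equation}

\textit{Step 3: look-ahead as storage.} For $t\le0$ set $q_t=y_t=\alpha$ and $b_t=K$. For $0\le t\le t_1$ define
\[
\hat b_t=b_{t-w}+\sum_{r=t-w+1}^{t}(q_r-\alpha).
\]
Then $0\le\hat b_t\le H:=K+wW$ and $\hat b_t-\hat b_{t-1}=q_t-y_{t-w}$. Moreover $\hat b_t$ depends only on $q_1,\ldots,q_t$. Write the right side of \eqref{eq:sum} as $A_1+A_2+A_3$, where
\[
A_1=\sum_{t=1}^{t_1}\big(f(y_{t-w})-f(y^*_t)\big),\quad
A_2=\sum_{t=t_1-w+1}^{t_1}\big(f(y_t)-f(\alpha)\big),\quad
A_3=\sum_{t>t_1}\big(f(y_t)-f(y^*_t)\big).
\]
Since $f(y)\ge f(\alpha)-n(y-\alpha)$, we have $A_2\ge-n(\hat b_{t_1}-b_{t_1})$. Convexity gives $f(y)-f(y^*_t)\ge p_t(y^*_t-y)$ for all $y$. The prices in the second phase are non-increasing, so summation by parts gives
\[
A_3\ \ge\ \sum_{t>t_1}p_t(b_t-b_{t-1})\ \ge\ -nb_{t_1}.
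\]
Thus $A_2+A_3\ge-nH$.

In $A_1$, the difference $y^*_t-y_{t-w}$ is the increment of $\hat b_t-b^*_t$. Sum by parts, using $p_1=0$ and $b^*_{t_1}=0$:
\[
A_1\ \ge\ \sum_{t=1}^{t_1-1}(p_{t+1}-p_t)(b^*_t-\hat b_t).
\]
The clairvoyant's battery is full before each rise in price and empty before each fall. The price starts at $0$, so the rises add up to at least $\Gamma/2$. Combining these bounds,
\begin{equation}\label{eq:pathwise}
nZ(\VEC y)\ \ge\ \frac B2\,\Gamma-G-nH,\qquad G:=\sum_{t=1}^{t_1-1}(p_{t+1}-p_t)\,\hat b_t .
\end{equation}

\textit{Step 4: the operator's gain.} For $i\le M$, let $\xi_i\in[0,H]$ be the value of $\hat b$ at the end of the latest kept visit with index at most $i$. By Steps 2 and 3, $\xi_i$ is a function of $P_1,\ldots,P_i$. Telescoping between consecutive kept visits gives
\[
G=\sum_{i=1}^M\xi_i(P_{i+1}-P_i)-\xi_M(P_{M+1}-\pi_\nu).
\]
Given the past, $P_{i+1}-P_i$ has mean $1$ when $P_i=0$, and mean at most $0$ otherwise. By \eqref{eq:visits},
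\[
\expec G\le H\,\expec v_0+nH\le H(R/2+2n).
\]
Take expectations in \eqref{eq:pathwise}, use \eqref{eq:variation}, and multiply by $2$. This gives \eqref{eq:walk}. The distribution of the supply does not depend on the policy, so the bound also holds for randomized policies. \hfill$\blacksquare$

\begin{thebibliography}{13}

\bibitem{cont}
A.~Nayyar, M.~Negrete-Pincetic, K.~Poolla, and P.~Varaiya, ``Duration-differentiated energy services with a continuum of loads,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~3, no.~2, pp.~182--191, 2016. Theorem numbers refer to arXiv:1408.5825.

\bibitem{finite}
A.~Nayyar, M.~Negrete-Pincetic, K.~Poolla, and P.~Varaiya, ``Duration-differentiated services in electricity,'' arXiv:1404.1112, 2014.

\bibitem{su}
H.-I. Su and A.~El~Gamal, ``Modeling and analysis of the role of energy storage for renewable integration: Power balancing,'' \emph{IEEE Transactions on Power Systems}, vol.~28, no.~4, 2013.

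\bibitem{poc}
S.~Li, A.~Shetty, K.~Poolla, and P.~Varaiya, ``Optimal resource procurement and the price of causality,'' arXiv:1906.02907, 2019.

\bibitem{madjidian}
D.~Madjidian, M.~Roozbehani, and M.~A. Dahleh, ``Emulating batteries with deferrable energy demand: Fundamental trade-offs and scheduling policies,'' arXiv:1611.03765, 2016.

\bibitem{angeli}
D.~Angeli, Z.~Dong, and G.~Strbac, ``On optimal coordinated dispatch for heterogeneous storage fleets with partial availability,'' arXiv:2203.08659, 2022.

\bibitem{cruise}
J.~Cruise, L.~Flatley, R.~Gibbens, and S.~Zachary, ``Control of energy storage with market impact: Lagrangian approach and horizons,'' \emph{Operations Research}, vol.~67, no.~1, 2019.

\bibitem{prat}
E.~Prat, R.~M. Lusby, J.~M. Morales, S.~Pineda, and P.~Pinson, ``How long is long enough? Finite-horizon approximation of energy storage scheduling problems,'' arXiv:2411.17463, 2024.

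\bibitem{chau}
C.-K. Chau, G.~Zhang, and M.~Chen, ``Cost minimizing online algorithms for energy storage management with worst-case guarantee,'' arXiv:1511.07559, 2015.

\bibitem{lifshits}
M.~Lifshits and E.~Setterqvist, ``Energy of taut strings accompanying Wiener process,'' \emph{Stochastic Processes and their Applications}, vol.~125, no.~2, 2015.

\bibitem{salehi}
J.~D. Salehi, Z.-L. Zhang, J.~Kurose, and D.~Towsley, ``Supporting stored video: Reducing rate variability and end-to-end resource requirements through optimal smoothing,'' \emph{IEEE/ACM Transactions on Networking}, vol.~6, no.~4, 1998.

\bibitem{urgaonkar}
R.~Urgaonkar, B.~Urgaonkar, M.~J. Neely, and A.~Sivasubramaniam, ``Optimal power cost management using stored energy in data centers,'' in \emph{Proc. ACM SIGMETRICS}, 2011.

\bibitem{sleator}
D.~D. Sleator and R.~E. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Communications of the ACM}, vol.~28, no.~2, 1985.

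\end{thebibliography}

\end{document}
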